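# From Gaussian Noise to Finite Variance by Variance Inflation: Safety and Robustness for Every Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp tail guarantees for adaptive experiments usually rely on Gaussian or otherwise light-tailed noise. We show that a known bound on the second moment is enough, whatever the policy and the performance criterion. We construct an online filter that replaces each reward by a synthetic one. For a class of $N$ mean functions and any $\theta\in(0,1]$, every event in the filtered experiment is at most $N^{1/\theta}$ times as likely as in a Gaussian experiment whose variance is the second-moment bound inflated by $(1+\theta)^2$. The factor does not depend on the horizon, and the filter uses no extra samples. In multi-armed and linear bandits the factor is polynomial in the horizon, and a pilot phase replaces the second moment by the variance. Light-tailed Gaussian guarantees therefore carry over to heavy-tailed noise, and for moderate deviations they keep their leading constants. As a first application, we find the exact optimal tail exponents of regret, best-arm selection and mean estimation under an expected-regret budget, and attain all three with one policy. As a second, we estimate a heavy-tailed mean vector with the Gaussian constant $\sqrt2$ in the deviation term, in every dimension and without knowing the confidence level. This closes the gap left by Gupta, Hopkins and Price.

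## 1 Introduction

A bandit policy with small expected regret can still fail badly with non-negligible probability [10, 21]. Zhu and Simchi-Levi [26] show that inflating the sampling variance of Thompson Sampling repairs this. Their policy, TS-VI, has light tails for cumulative regret, for the gap of the selected arm and for estimation error. Although it is designed for Gaussian rewards, it keeps its rates under sub-exponential noise. They ask what happens under heavier tails and in linear and nonparametric models.

The usual response to heavy tails is to choose a robust estimator and redo the analysis. This has to be repeated for each policy and each criterion. The estimator is typically tuned to one confidence level, whereas safety concerns the whole tail. The analysis also tends to lose constants in the exponent, and even for estimating a mean in the plane it has been unclear whether such a loss is necessary. This leads to a general question:

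*Does every light-tailed guarantee that is attainable under Gaussian noise remain attainable, with the same exponent, when only the variance is bounded?*

### 1.1 Our contributions

**A reduction for every policy.** Theorem 1 bounds the law of an entire filtered experiment by a constant multiple of the law of a Gaussian experiment. It allows arbitrary action sets, vector observations and history-dependent noise. The event of interest can be any event.

**Within-experiment safety.** In multi-armed and linear bandits, the Gaussian variance can be taken arbitrarily close to the true variance bound (Theorem 2). This answers the question affirmatively for probabilities that decay faster than any polynomial in the horizon and slower than exponentially. At exponentially small probabilities some inflation is necessary (Proposition 1).

**Post-experiment decisions.** Theorem 3 determines the optimal exponents of the three criteria of [26] under finite variance. Theorem 4 gives a mean estimator in $\mathbb R^d$ whose error is at most
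$$(1+\varepsilon)\sqrt{2\|\Sigma\|\ln(1/\delta)/n}+C_\varepsilon\sqrt{\operatorname{tr}\Sigma/n}$$
with probability $1-\delta$, where $\Sigma$ is a known bound on the covariance. To our knowledge, the optimal constant in the first term had not been attained in any dimension $d\ge2$.

### 1.2 Other Related Work

**Regret tails and heavy-tailed rewards.** Simchi-Levi, Zheng and Zhu [21, 22] determine optimal regret tails for light-tailed noise up to constants in the exponent. The bonus of order $1/n$ that we use in Theorem 3 is theirs. Recent work studies the tails of asymptotically optimal policies [20] and lower bounds on regret quantiles [3]. The literature on heavy-tailed bandits mainly concerns expected regret [1, 4, 11].

**Sharp mean estimation.** In one dimension, Catoni [5] attains the constant $\sqrt2$ at a fixed confidence level, and Lee and Valiant [14] do so without knowing the variance. Attaining it at many levels at once has required more than two moments [9, 18]. In $\mathbb R^d$, Lugosi and Mendelson [17] obtain the optimal order, and [15] obtains the optimal constant when the trace term strongly dominates. When the deviation term dominates, combining one-dimensional estimates loses Jung's factor $\sqrt{2d/(d+1)}$. Gupta, Hopkins and Price [12] improve this factor by a small constant and leave the optimal factor undetermined. Theorem 4 shows that it is one.

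**Comparison of experiments.** Diffusion limits compare adaptive experiments with Gaussian ones on events of constant probability [13]. Other comparisons assume known noise laws [16, 19]. The closest black-box method we know is the mean-of-medians filter of [25], which assumes symmetric noise and repeats each action many times. Our weight update follows Vovk's aggregating algorithm [23], and choosing an output against a mixture of bets is the idea of defensive forecasting [24]. We treat continuous classes by PAC-Bayesian smoothing, as in [6]. The pointwise inequality behind our Lemma 1 interpolates between inequalities of Catoni [5] and Delyon [8].

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\phi$ for the standard Gaussian density on $\mathbb R^d$.

## 2 Model and Setup

In round $t$ an action $a_t\in\mathcal A$ is taken and a reward $r_t\in\mathbb R^d$ is observed. The conditional law of $r_t$ may depend on $a_t$ and on the whole past. We write $\mathbb E_t$ for expectation under this law and set $m_t=\mathbb E_t r_t$. We assume that a number $s$ is known such that, for every history,
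$$\mathbb E_t[r_tr_t^\top]\preceq s^2I. \tag{1}$$
Known action-dependent centers and scales are accommodated by standardizing the rewards.

Let $\mathcal F$ be a class of mean functions $f:\mathcal A\to\mathbb R^d$. A policy $\pi$ chooses each action, possibly at random, from the actions and rewards it has been shown. After $T$ rounds it may output a decision. Exogenous contexts can be treated as part of the action. All maps are assumed measurable.

In the **linear bandit**, $d=1$ and each action $a$ yields independent rewards from a fixed law with mean $\langle a,\mu\rangle$, where $\mu\in\mathbb R^K$. We assume that $\mathcal A\subset[-1,1]^K$ and that $\mathcal A$ contains the standard basis. Every compact spanning action set has this form in the coordinates of a barycentric spanner [2]. When $\mathcal A$ is the standard basis, we get the **$K$-armed bandit**.

### 2.1 Evaluation metric

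The *transcript* consists of the actions, the rewards shown to the policy and the final decision. Let $\mathbb G^\pi_{f,\tau}$ be its law when $\pi$ is shown fresh rewards drawn from $\mathcal N(f(a_t),\tau^2I)$. We seek a way to process real rewards so that
$$\mathbb P(E)\le\Gamma\,\mathbb G^\pi_{f,\tau}(E)\quad\text{for every event }E\text{ of the transcript}, \tag{2}$$
with both $\tau$ and $\Gamma$ small.

In bandit problems, let $\Delta_a$ be the gap between the best mean and the mean of action $a$. As in [26], the main quantities are the regret $R(T)=\sum_{t\le T}\Delta_{a_t}$, the gap $\Delta_{\hat a}$ of the selected action, and the error of an estimate $\hat\mu$.

### 2.2 The variance-inflating filter

Fix $\theta\in(0,1]$ and put
$$\kappa=1+\theta,\qquad \alpha=\frac{2+\theta}{6},\qquad \beta=\frac{1+2\theta}{6},\qquad\text{so that}\quad \alpha+\beta=\frac\kappa2 .$$
We state the filter in units where $\kappa s=1$. Integrals against the weights run over $f\in\mathcal F$, and $f_t$ abbreviates $f(a_t)$.

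**Algorithm 1.** The input is $\theta$, a prior $w_1$ on $\mathcal F$ and a policy $\pi$. For $t=1,2,\dots$:

1. Obtain $a_t$ from $\pi$. Let $c_t\in\mathbb R^d$ minimize
$$\theta\alpha|c|^2+\ln\int\exp\big(-\theta\beta|f_t|^2-2\theta\alpha\langle f_t,c\rangle\big)\,dw_t. \tag{3}$$
Let $w_t'$ be the probability measure obtained by reweighting $w_t$ with this integrand at $c=c_t$. Put $g_t=f_t-c_t$ and $C_t=\int g_tg_t^\top dw_t'$.

2. Observe $r_t$ and put $z_t=\kappa r_t$. For each $f$, compute
$$P_t(f)=1-\langle g_t,z_t\rangle+\alpha\langle g_t,z_t\rangle^2+\beta z_t^\top C_tz_t,$$
$$B_t(f)=P_t(f)\exp\big(\kappa\langle g_t,f_t\rangle-\alpha|g_t|^2-\beta\operatorname{tr}C_t\big).$$

3. Show $\pi$ a synthetic reward $\tilde r_t$, drawn with density proportional to
$$q_t(x)=\Big(\int\big[\phi(x-f_t)B_t(f)\big]^{-\theta}dw_t\Big)^{-1/\theta}.$$

4. Update $dw_{t+1}\propto\big[\phi(\tilde r_t-f_t)B_t(f)\big]^{-\theta}dw_t$.

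The quantity $B_t(f)$ is the payoff of a bet against $f$. If $f$ is the true mean function, its conditional expectation is at most one under every noise law satisfying (1). The weights favor hypotheses that explain the real rewards better than the synthetic ones. The next synthetic reward then moves toward those hypotheses.

## 3 Within-experiment behavior

### 3.1 Main results

**Theorem 1 (Gaussian domination).** *Assume (1), run Algorithm 1 with any policy $\pi$ for any number of rounds $T$, and put $\tau=(1+\theta)s$.*

*(a) Suppose that $\mathcal F$ has $N$ elements, $w_1$ is uniform, and $m_t=f_*(a_t)$ for some $f_*\in\mathcal F$. Then every event $E$ of the transcript satisfies*
$$\mathbb P(E)\le N^{1/\theta}\,\mathbb G^\pi_{f_*,\tau}(E).$$
*If only $|m_t-f_*(a_t)|\le\zeta$, and any two members of $\mathcal F$ differ by at most $D$ at every action, the bound holds with the extra factor $\exp(TD\zeta/s^2)$.*

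*(b) Let $\mathcal F$ and $w_1$ be arbitrary, and suppose that $m_t=f_*(a_t)$. Let $\nu$ be a probability measure on $\mathcal F$ with $\int f(a)\,d\nu=f_*(a)$ and $\int|f(a)-f_*(a)|^2d\nu\le v$ for all $a$. Then every event $E$ of the transcript satisfies*
$$\mathbb P(E)\le\exp\Big(\frac{\mathrm{KL}(\nu\,\|\,w_1)}{\theta}+\frac{Tv}{2s^2}\Big)\,\mathbb G^\pi_{f_*,\tau}(E).$$

The weight update bounds $\prod_t q_t(\tilde r_t)$ by the Gaussian likelihood under $f_*$, multiplied by the payoffs of the bets against $f_*$ and by a constant. Averaging over the real rewards removes the payoffs. The difficulty is to show that $\int q_t\ge1$ for every value of $r_t$, however extreme. This follows from a scalar inequality.

**Lemma 1.** *If $\mathbb EU=0$ and $\mathbb EU^2=v<\infty$, then*
$$\mathbb E\big(1+U+\alpha U^2+\beta v\big)^{-\theta}\le1.$$

Catoni's polynomial is $1+U+U^2/2$. Its logarithm can have negative mean when $U$ is skewed. Lemma 1 replaces part of $U^2$ by its average $v$, which cancels the skewness term. The total quadratic coefficient $\alpha+\beta$ still tends to the Gaussian value $1/2$ as $\theta\to0$.

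**Corollary 1.** *In a linear bandit whose rewards have second moments at most $s^2$, take the prior $\mathcal N(0,s^2I/\theta)$ on the parameter. Then (2) holds for every policy and every $T$, with*
$$\tau=(1+\theta)s,\qquad \Gamma=(6T)^{K/(2\theta)}.$$

Subtracting a rough estimate of the means reduces the second moment to nearly the variance.

**Theorem 2 (Transfer at the true variance).** *Consider linear bandits with reward variances at most $\sigma^2$. For $\theta\in(0,1]$ and $u>0$, put*
$$T_0=K\big\lceil C_0^2K(K+u)/\theta\big\rceil,\qquad \tau=(1+\theta)^{3/2}\sigma,$$
*where $C_0$ is an absolute constant. After $T_0$ pilot pulls, any policy $\pi$ can be run on filtered rewards for $T$ rounds so that, for every $\mu\in\mathbb R^K$, every such noise law and every event $E$ of its transcript,*
$$\mathbb P(E)\le(6T)^{K/(2\theta)}\,\mathbb G^\pi_{\mu,\tau}(E)+e^{-u}.$$

The next result shows that Theorem 1 needs both an inflation beyond the variance and a power of $N$.

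**Proposition 1.** *The following hold for every randomized filter.*

*(a) Suppose that (2) holds with $\Gamma=e^{o(T)}$ for a single arm whose mean is $\pm h$ and whose variance is at most $\sigma^2$. Then $\tau^2\ge h^2/\ln(1+h^2/\sigma^2)>\sigma^2$.*

*(b) Let $s=1$ and $\tau\ge1$. For every $K$ there is a class of $2^K$ mean functions on which (2) requires $\Gamma\ge(1+1/(16\tau^2))^K$.*

### 3.2 Implications

**Efficiency.** Suppose that a Gaussian guarantee has the form $\mathbb G(R(T)>A+\gamma u)\le e^{-u}$ for all $u\ge0$. By (2), the filtered policy satisfies it with $A$ replaced by $A+\gamma\ln\Gamma$. Its expected regret is then at most $A+\gamma(1+\ln\Gamma)$. Light tails under Gaussian noise thus yield efficiency under heavy-tailed noise.

**Safety.** Take any set of linear bandit parameters that is star-shaped about the origin and has gaps at most one. Let $p_{\rm G}(x)$ be the minimax probability of $R(T)>x$ under Gaussian noise of variance $\sigma^2$. Let $p_{\rm V}(x)$ be the same quantity over all noise of variance at most $\sigma^2$. Clearly $p_{\rm G}\le p_{\rm V}$. Applying Theorem 2 to a policy that first divides its rewards by $(1+\theta)^{3/2}$ gives
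$$p_{\rm V}\big((1+\theta)^{3/2}x+T_0\big)\le(6T)^{K/(2\theta)}p_{\rm G}(x)+e^{-u}.$$
For fixed $K$ and $\theta$, and $\ln T\ll u\ll T$, the prefactor is $e^{o(u)}$ and $T_0$ is negligible on the scale $\sqrt{Tu}$. Theorem 2 holds instance by instance, so it also transfers instance-dependent tails and fixed-budget identification errors.

**Robustness.** For Gaussian noise of variance $\tau^2$ and gaps at most one, Theorem 1 of [26] states that TS-VI with parameter $\sigma_0$ satisfies
$$\mathbb G(R(T)>x)\le\exp\big(-x/(CM\sqrt{KT})\big)\quad\text{for }x\ge cM\sqrt{KT\ln K\ln T}.$$
Here $M=\max\{1,\sigma_0,\tau^2/\sigma_0\}$, and $c,C$ are absolute constants. Now let the means lie in $[0,1]$ and the variances be at most $\sigma^2$. Center the rewards at $1/2$ and apply Corollary 1 with $\theta=1$. Filtered TS-VI then satisfies the same bound, with $\tau^2=4\sigma^2+1$ and the prefactor $(6T)^{K/2}$. It needs neither a pilot phase nor the horizon. For nonparametric classes, Theorem 1(a) applies to a $\zeta$-net in the supremum norm.

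## 4 Post-experiment decision

### 4.1 Main results

We first treat $K$-armed bandits with $\mu\in[0,1]^K$ and variances at most $\sigma^2$. Suprema below run over these instances. Fix $K\ge2$ and $\sigma$, and let $T\to\infty$. Let $b=b_T$ satisfy $b\ge\sqrt T\ln^2T$ and $b=o(T)$. Call a sequence of policies *$b$-efficient* if
$$\sup\mathbb E R(T)\le(1+o(1))(K-1)b.$$

**Theorem 3 (Exact exponents during and after the experiment).** *There is a $b$-efficient policy with the following properties for every sequence $0<y=y_T\le1/\ln^3T$. If $Ty/b\to\infty$, then*
$$\sup\mathbb P\big(R(T)>Ty\big)\le e^{-(2-o(1))by/\sigma^2},\qquad \sup\mathbb P\big(\Delta_{\hat a}>y\big)\le e^{-(2-o(1))by/\sigma^2}.$$
*If $by^2\ge\ln^3T$, then*
$$\sup\mathbb P\big(\|\hat\mu-\mu\|_\infty>y\big)\le e^{-(1/2-o(1))by^2/\sigma^2}.$$
*No $b$-efficient policy improves any of the constants $2$, $2$ and $1/2$, even if the noise is known to be Gaussian.*

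The policy pulls the arm with the largest filtered sample mean plus $b/n$, where $n$ is that arm's number of samples.

We next turn to vector outcomes, whose coordinates may be arbitrarily dependent.

**Theorem 4 (Mean estimation with the Gaussian constant).** *For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. For all $n$, $d$ and $\Sigma\succeq0$, there is a randomized estimator $\hat\mu$ based on $n$ independent samples such that*
$$\mathbb P\left(|\hat\mu-\mu|>(1+\varepsilon)\sqrt{\frac{2\|\Sigma\|u}{n}}+C_\varepsilon\sqrt{\frac{\operatorname{tr}\Sigma}{n}}\right)\le e^{-u}$$
*for every law on $\mathbb R^d$ with mean $\mu$ and covariance at most $\Sigma$, and for every $0\le u\le c_\varepsilon n$. The estimator does not depend on $u$.*

In the directions of large variance, the estimator is the average of the filtered samples. Theorem 1 then reduces its analysis to Gaussian concentration.

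### 4.2 Implications

**Efficiency.** Theorem 3 shows that the three tail criteria do not compete at first order. Once the expected regret is fixed, one policy is optimal for all of them.

**Safety.** The constant $\sqrt2$ in Theorem 4 is optimal already for one-dimensional Gaussian data [5]. Taking $\Sigma=\sigma^2I$, the minimax confidence radius in the regime $d\ll\ln(1/\delta)\ll n$ is therefore
$$(1+o(1))\,\sigma\sqrt{2\ln(1/\delta)/n}.$$
This determines the constant studied in [12].

**Robustness.** Neither theorem assumes symmetry or any moment beyond the second. Both use a known variance bound. Without some knowledge of the variance, sub-Gaussian estimation over a wide range of confidence levels is impossible [9].

## 5 Conclusion

A single filter converts Gaussian tail guarantees into finite-variance guarantees, and it needs no information about the policy or its analysis. Three questions remain.

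**Computation.** Algorithm 1 integrates over $\mathcal F$. These integrals are one-dimensional when arms are filtered separately. We do not give an efficient implementation in high dimension.

**The prefactor.** A power of $N$ is necessary, but its best dependence on $\theta$ is open. In Corollary 1 the prefactor can overwhelm guarantees that decay only polynomially in $T$.

**The trace term.** Theorem 4 is sharp when the deviation term dominates. It does not determine the optimal constant when the two terms are comparable.

## A Proof of Results

**Proof of Lemma 1.** Let $p(x)=1+x+\alpha x^2$ and $q(x)=1-\theta x+\theta\beta x^2$. Both are positive, because $4\alpha>1$ and $4\beta>\theta$. The identities $2\alpha+2\beta=1+\theta$ and $\beta(2+\theta)=\alpha(1+2\theta)$ give
$$\frac{d}{dx}\big(\theta\ln p+\ln q\big)=\theta\,\frac{(1+2\alpha x)q+(2\beta x-1)p}{pq}=\frac{2\theta(1+\theta)\alpha\beta\,x^3}{pq}.$$
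So $\theta\ln p+\ln q$ has its minimum, zero, at $x=0$. Hence $p^{-\theta}\le q$.

Put $A=1+\beta v\ge1$. Since $A+U+\alpha U^2\ge A\,p(U/A)$, the expectation in the lemma is at most
$$A^{-\theta}\,\mathbb E\,q(U/A)=A^{-\theta}\Big(1+\theta\frac{A-1}{A^2}\Big)\le\exp\Big(\theta\Big[\frac{A-1}{A^2}-\ln A\Big]\Big)\le1.$$
The last step uses $\ln A\ge(A-1)/A$. $\square$

**Proof of Theorem 1.** We work in units where $\kappa s=1$. Then $\mathbb E_tz_t=\kappa m_t$ and $\mathbb E_tz_tz_t^\top\preceq I$.

*Step 1: the algorithm is well defined.* The function (3) is finite, smooth and strongly convex, so it has a unique minimizer. Setting its gradient to zero gives $c_t=\int f_t\,dw_t'$, that is,
$$\int g_t\,dw_t'=0. \tag{4}$$
The factor $e^{-\theta\beta|f_t|^2}$ makes $C_t$ finite. Also $P_t\ge1-1/(4\alpha)\ge1/4$.

Apart from the bounded factor $P_t^{-\theta}$, the integrand defining $q_t(x)$ is the exponential of a quadratic in $f_t$. Its leading coefficient is $\theta(1/2-\kappa+\alpha)<0$. Hence $0<q_t(x)<\infty$. Restricting the integral to a set of positive weight on which $f_t$ is bounded shows that $q_t$ is integrable. Write $Z_t=\int q_t(x)\,dx$.

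*Step 2: the expected payoff of a bet.* The quantities $g_t$ and $C_t$ are determined before $r_t$ is drawn. Thus
$$\mathbb E_tP_t(f)\le1-\kappa\langle g_t,m_t\rangle+\alpha|g_t|^2+\beta\operatorname{tr}C_t.$$
Using $1+x\le e^x$, we obtain
$$\mathbb E_tB_t(f)\le\exp\big(\kappa\langle g_t,f_t-m_t\rangle\big). \tag{5}$$

*Step 3: $Z_t\ge1$ for every value of $r_t$.* We have
$$\phi(x-f_t)=\phi(x-c_t)\exp\big(\langle g_t,x-c_t\rangle-|g_t|^2/2\big).$$
Let $\xi$ be a standard Gaussian vector. Jensen's inequality for the convex map $x\mapsto x^{-1/\theta}$ gives
$$Z_t=\mathbb E_\xi\Big(\int e^{-\theta\langle g_t,\xi\rangle+\theta|g_t|^2/2}B_t^{-\theta}dw_t\Big)^{-1/\theta}\ge\Big(\int e^{\theta\kappa|g_t|^2/2}B_t^{-\theta}dw_t\Big)^{-1/\theta}.$$

Put $\psi=\beta|g_t|^2+\kappa\langle g_t,c_t\rangle$. Since $f_t=g_t+c_t$ and $\kappa/2=\alpha+\beta$, the last integrand equals
$$e^{\theta\beta\operatorname{tr}C_t}\,e^{-\theta\psi}\,P_t^{-\theta}.$$
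Moreover, $\psi$ differs from $\beta|f_t|^2+2\alpha\langle f_t,c_t\rangle$ by a term that does not depend on $f$. So $dw_t'\propto e^{-\theta\psi}dw_t$, and
$$Z_t^{-\theta}\le e^{\theta\beta\operatorname{tr}C_t}\,\frac{\int P_t^{-\theta}\,dw_t'}{\int e^{\theta\psi}\,dw_t'}.$$

By (4) and Jensen's inequality, the denominator is at least $e^{\theta\beta\operatorname{tr}C_t}$. Under $w_t'$, the variable $U=-\langle g_t,z_t\rangle$ has mean zero and second moment $z_t^\top C_tz_t$. By Lemma 1, the numerator is at most one. Hence $Z_t\ge1$.

*Step 4: a pathwise likelihood bound.* The normalizing constant in the weight update is $q_t(\tilde r_t)^{-\theta}$. These constants telescope:
$$\prod_{t\le T}q_t(\tilde r_t)^{-\theta}=\int\prod_{t\le T}\big[\phi(\tilde r_t-f_t)B_t(f)\big]^{-\theta}dw_1.$$
Let $\nu$ be as in part (b). The Gibbs variational inequality gives
$$\sum_t\ln q_t(\tilde r_t)\le\frac{\mathrm{KL}(\nu\|w_1)}\theta+\sum_t\int\big[\ln\phi(\tilde r_t-f_t)+\ln B_t(f)\big]d\nu. \tag{6}$$

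Write $f_t^*=f_*(a_t)$ and $v_t=\int|f_t-f_t^*|^2d\nu$. Because $f_t^*$ is the mean of $f_t$ under $\nu$,
$$\int\ln\phi(\tilde r_t-f_t)\,d\nu=\ln\phi(\tilde r_t-f_t^*)-\frac{v_t}2,\qquad \int\langle g_t,f_t-f_t^*\rangle\,d\nu=v_t.$$
Define
$$\bar B_t=\int B_t(f)\,e^{-\kappa\langle g_t,f_t-f_t^*\rangle}\,d\nu.$$
By (5), $\mathbb E_t\bar B_t\le1$. By Jensen's inequality, $\int\ln B_t\,d\nu\le\ln\bar B_t+\kappa v_t$. Combining these facts with (6) and Step 3 yields
$$\prod_{t\le T}\frac{q_t(\tilde r_t)/Z_t}{\phi(\tilde r_t-f_t^*)}\le\Gamma\prod_{t\le T}\bar B_t,\qquad \ln\Gamma=\frac{\mathrm{KL}(\nu\|w_1)}\theta+\Big(\kappa-\frac12\Big)Tv. \tag{7}$$

*Step 5: removing the real rewards.* Let $\mathbb Q$ be the law of the same process with one change: $\tilde r_t$ is drawn from $\mathcal N(f_t^*,I)$. The policy and the conditional laws of the real rewards are unchanged. The left side of (7) is then $d\mathbb P/d\mathbb Q$.

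Under $\mathbb Q$, the transcript has law $\mathbb G^\pi_{f_*,1}$ and is generated without reference to the real rewards. We may therefore draw the whole transcript first, and then draw $r_1,\dots,r_T$ in order from their conditional laws. Integrating out $r_T,\dots,r_1$ in turn gives
$$\mathbb E_{\mathbb Q}\Big[\prod_t\bar B_t\;\Big|\;\text{transcript}\Big]\le1.$$
Hence $\mathbb P(E)\le\Gamma\,\mathbb Q(E)$. Since $\kappa-1/2\le\kappa^2/2=1/(2s^2)$, this proves (b).

For (a), take $\nu$ to be the point mass at $f_*$. Then $\mathrm{KL}(\nu\|w_1)=\ln N$, $v=0$ and $\bar B_t=B_t(f_*)$. In the approximate case, $c_t$ is an average of values $f_t$, so $|f_t^*-c_t|\le D$. Then (5) gives $\mathbb E_t\bar B_t\le e^{\kappa D\zeta}\le e^{D\zeta/s^2}$, and Step 5 produces the stated extra factor. $\square$

**Proof of Corollary 1.** Take $\nu=\mathcal N\big(\mu,s^2I/(\theta(1+T))\big)$. Since $|a|^2\le K$, we may use $v=Ks^2/(\theta(1+T))$. Also
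$$\mathrm{KL}(\nu\|w_1)=\frac K2\Big(\ln(1+T)-\frac T{1+T}\Big)+\frac{\theta|\mu|^2}{2s^2}.$$
Each basis vector is an action, so $|\mu_k|\le s$ for every $k$. The exponent in Theorem 1(b) is therefore at most
$$\frac K{2\theta}\ln(1+T)+\frac K2\le\frac K{2\theta}\ln(6T).\qquad\square$$

For pilot estimates we use a known bound with an unspecified constant.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. Given $n$ independent samples from a law with mean $\mu$ and covariance at most a known $\Sigma$, there is an estimator $x$ such that*
$$\mathbb P\Big(|x-\mu|>C_0\sqrt{(\operatorname{tr}\Sigma+\|\Sigma\|u)/n}\Big)\le e^{-u}\quad\text{for all }0\le u\le n/C_0.$$

*Proof.* The main theorem of [17] provides an absolute constant $C_1$ and, for each integer $1\le j\le n/C_1$, a data-dependent ball $\mathcal B_j$ of radius $C_1\sqrt{(\operatorname{tr}\Sigma+\|\Sigma\|j)/n}$ that misses $\mu$ with probability at most $e^{-j}$.

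As in [9], let $j_0$ be the smallest index for which $\bigcap_{i\ge j_0}\mathcal B_i$ is nonempty, and choose $x$ in that intersection. With probability at least $1-2e^{-j}$, all balls of index at least $j$ contain $\mu$. In that case both $x$ and $\mu$ lie in $\mathcal B_j$. Take $j=\lceil u\rceil+1$, which is allowed when $n\ge4C_1$ and $C_0\ge2C_1$. If $n<4C_1$, then $u\le2$, and the sample mean suffices by Chebyshev's inequality. $\square$

**Proof of Theorem 2.** Pull each basis action $n_0=T_0/K$ times. This gives $n_0$ independent vectors with mean $\mu$ and covariance at most $\sigma^2I$. By Lemma 2, with probability at least $1-e^{-u}$ we obtain $x$ with $|x-\mu|^2\le\theta\sigma^2/K$.

Condition on such a pilot. Then $\langle a,\mu-x\rangle^2\le\theta\sigma^2$ for every action. The rewards $r_t-\langle a_t,x\rangle$ form a linear bandit with parameter $\mu-x$ and second moments at most $(1+\theta)\sigma^2$. Filter them, and add $\langle a_t,x\rangle$ back before showing the result to $\pi$. Corollary 1 gives the claim. $\square$

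**Proof of Proposition 1.** (a) Consider the two laws supported on $\pm\sqrt{\sigma^2+h^2}$ with means $h$ and $-h$. Both have variance $\sigma^2$, and their Chernoff information is $\frac12\ln(1+h^2/\sigma^2)$. This is the largest exponent attainable for the maximal error probability of a test [7]. By (2), the sign of the sum of the synthetic rewards errs with probability at most $\exp(o(T)-Th^2/(2\tau^2))$. Comparing the two exponents gives the bound.

(b) Put $h=1/(4\tau)$, and take $K$ arms with mean vectors $f\in\{-h,h\}^K$. An arm with mean $\pm h$ returns $\pm1/h$ with probability $h^2$ and returns zero otherwise, so its second moment is one. Pull each arm once.

With probability $(1-h^2)^K$, all real rewards are zero. Given this event, the synthetic rewards have a law $Q$ that does not depend on $f$. Let $O_f$ be the closed orthant containing $-f$, and let $\Phi$ be the standard normal distribution function. By (2),
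$$(1-h^2)^K\,Q(O_f)\le\Gamma\,\Phi(-4h^2)^K.$$
Sum over $f$ and use $2\Phi(-x)\le1-x/2$ for $0\le x\le1/4$. This gives
$$\Gamma\ge\Big(\frac{1-h^2}{1-2h^2}\Big)^K\ge(1+h^2)^K.\qquad\square$$

**Proof of Theorem 3.**

*The policy.* Put $\theta=1/\ln T$, $n_0=\lceil\theta b\rceil$ and $\tau=(1+\theta)^{3/2}\sigma$. Pull each arm $n_0$ times and compute a center $x_k$ by Lemma 2. All centers satisfy $(x_k-\mu_k)^2\le\theta\sigma^2$, except with probability at most
$$p_0=K\exp\big(1-b/(C_0^2\ln^2T)\big).$$

Filter each arm's later rewards separately, subtracting $x_k$ before the filter and adding it back afterwards. Let $\hat\mu_k(n)$ be the average of the first $n$ synthetic rewards of arm $k$. Pull each arm once more, and from then on pull the arm with the largest index $\hat\mu_k(n)+b/n$. Here $n$ counts that arm's pulls after the pilot. At the end, select the most pulled arm and report the current averages.

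We may generate $T$ synthetic rewards for each arm in advance. Fix $L>0$. By Corollary 1 for a single arm and a Gaussian union bound, the event
$$n\big(\hat\mu_k(n)-\mu_k\big)^2\le L\quad\text{for all }k\text{ and all }n\le T \tag{8}$$
fails with probability at most
$$p_0+2KT(6T)^{1/(2\theta)}e^{-L/(2\tau^2)}=p_0+\exp\Big(O(\ln^2T)-\frac L{2\tau^2}\Big). \tag{9}$$

*Consequences of (8).* Put $\eta=L/(4b)$. The index of an optimal arm is always at least $\max_k\mu_k-\eta$, because $b/n-\sqrt{L/n}\ge-\eta$. So an arm that is pulled when it has $m\ge1$ samples satisfies
$$\Delta_k\le\frac bm+\sqrt{\frac Lm}+\eta=\big(\sqrt{b/m}+\sqrt\eta\big)^2. \tag{10}$$
Apply this at the last pull of each suboptimal arm, multiply by $m$, and sum using Minkowski's inequality. The result is
$$R(T)\le K(n_0+1)+\big(\sqrt{(K-1)b}+\sqrt{T\eta}\big)^2. \tag{11}$$

At its last pull, the most pulled arm has at least $m_0=T/K-n_0-1$ samples. By (10),
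$$\Delta_{\hat a}\le\big(\sqrt{b/m_0}+\sqrt\eta\big)^2. \tag{12}$$
At that moment every index is at most $H=1+\sqrt{L/m_0}+b/m_0$. An arm that then has $n$ samples has index at least $b/n-\sqrt{L/n}$, so $b\le Hn+\sqrt{Ln}$. Hence every arm has at least $(b-\sqrt{Lb})/H$ samples. For $L<b$ this gives
$$\|\hat\mu-\mu\|_\infty^2\le\frac{LH}{b-\sqrt{Lb}}. \tag{13}$$

*Upper bounds.* First take $L=\ln^3T$. Then (9) is $o(1/T)$ and $T\eta=o(b)$, so (11) shows that the policy is $b$-efficient.

Now fix $\varepsilon\in(0,1)$. If $Ty/b\to\infty$, take $L=4(1-\varepsilon)by$. For large $T$, (11) and (12) give $R(T)\le Ty$ and $\Delta_{\hat a}\le y$. For estimation, take $L=(1-\varepsilon)by^2$. Then $L=o(b)$ and $H\to1$, so (13) gives an error of at most $y$.

In both cases $\ln^2T\ll L\ll b/\ln^2T$. Hence (9) equals $\exp(-(1-o(1))L/(2\sigma^2))$. Letting $\varepsilon\to0$ gives the three upper bounds.

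*Lower bounds.* Let $\mathbb G$ and $\mathbb G'$ be the laws of a policy under two Gaussian instances of variance $\sigma^2$ that differ by $h$ in the mean of arm $k$. Let $n_k$ be the total number of pulls of that arm. We claim that if $\mathbb G(E\cap\{n_k\le m\})\ge p$, then
$$\mathbb G'(E)\ge\frac p2\exp\Big(-\frac{mh^2}{2\sigma^2}-\frac{|h|}\sigma\sqrt{\frac{2m}p}\Big). \tag{14}$$
Indeed, the log-likelihood ratio is $hW(n_k)/\sigma^2-n_kh^2/(2\sigma^2)$, where $W(n)$ is the sum of the first $n$ noise terms of arm $k$ under $\mathbb G$. By Kolmogorov's inequality, $\max_{n\le m}|W(n)|\le\sigma\sqrt{2m/p}$ except with probability $p/2$. This proves (14).

Fix $\varepsilon\in(0,1)$, put $\Delta=(1+\varepsilon)y$, and consider any $b$-efficient policy.

For regret, let $\mathbb G$ have means $(\Delta,0,\dots,0)$. Some arm $k\ge2$ has $\mathbb En_k\le(1+o(1))b/\Delta$. Put $m=b/y$, which is $o(T)$. Markov's inequality gives $\mathbb G(n_k\le m)\ge\varepsilon/3$ for large $T$. Raise the mean of arm $k$ by $h=2\Delta$. In the new instance, $n_k\le m$ implies $R(T)\ge(T-m)\Delta>Ty$. By (14), this has probability at least
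$$\exp\big(-(2+o(1))(1+\varepsilon)^2by/\sigma^2\big).$$

For selection, use the same two instances. If $\mathbb G(\hat a\ne1)\ge\varepsilon/6$, the policy already fails with constant probability in the first. Otherwise $\mathbb G(\hat a=1,\ n_k\le m)\ge\varepsilon/6$. Arm 1 has gap $\Delta>y$ in the second instance, so (14) gives the same exponent as for regret.

For estimation, let $\mathbb G$ have means $(1,\Delta,\dots,\Delta)$. Some arm $k\ge2$ has $\mathbb En_k\le(1+o(1))b$. Put $m=(1+\varepsilon)b$. One of the events $\{\hat\mu_k\le\Delta\}$ and $\{\hat\mu_k\ge\Delta\}$ occurs together with $\{n_k\le m\}$ with probability at least $\varepsilon/6$. Take $h=\Delta$ in the first case and $h=-\Delta$ in the second. By (14), the error in the new instance exceeds $y$ with probability at least
$$\exp\big(-(1/2+o(1))(1+\varepsilon)^3by^2/\sigma^2\big).$$
Letting $\varepsilon\to0$ completes the proof. $\square$

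**Proof of Theorem 4.** The case $\Sigma=0$ is trivial. Otherwise rescale so that $\|\Sigma\|=1$, and put $\rho=\operatorname{tr}\Sigma\ge1$. Fix $\theta\le1/4$, to be chosen from $\varepsilon$, and set $c=\theta^2/(4C_0^2)$. Let $u\le cn$.

If $\rho>cn$, then $u<\rho$, and Lemma 2 gives an error of at most $C_0\sqrt{2\rho/n}$ with probability at least $1-e^{-u}$. So assume that $\rho\le cn$. Then $u'=u+2$ satisfies $u'\le3cn$.

Let $S$ be the span of the eigenvectors of $\Sigma$ with eigenvalue greater than $\theta$. Its dimension $k$ is at most $\rho/\theta$. We estimate the components of $\mu$ in $S^\perp$ and in $S$ separately.

*The component in $S^\perp$.* The covariance bound there has operator norm at most $\theta$. Lemma 2 gives an error of at most $C_0\sqrt{(\rho+\theta u')/n}$, except with probability $e^{-u'}$.

*The component in $S$.* Apply Lemma 2 to the first $\lceil\theta n\rceil$ samples to get a center $x$. Let $h$ be the projection of $\mu-x$ onto $S$. Except with probability $e^{-u'}$,
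$$|h|^2\le\frac{C_0^2(\rho+u')}{\theta n}\le\theta.$$
Condition on such a pilot. There remain $m\ge(1-2\theta)n$ samples. Subtract $x$ from each and project onto $S$. The resulting vectors have mean $h$ and satisfy (1) with $s^2=1+\theta$.

Run Algorithm 1 on these vectors with a single action. Let $\mathcal F$ consist of the constant functions with values in $S$, and use the prior $\mathcal N(0,\lambda I)$ with $\lambda=C_0^2/(\theta^3n)$. Estimate $h$ by the average of the synthetic samples. With $\nu=\mathcal N(h,\lambda I)$, Theorem 1(b) gives (2) with $\tau=(1+\theta)^{3/2}$ and
$$\ln\Gamma\le\frac{|h|^2}{2\theta\lambda}+\frac{nk\lambda}2\le\theta u'+\frac{C_0^2\rho}{\theta^4}.$$

In the Gaussian experiment, the error of the average exceeds $\tau(\sqrt k+\sqrt{2t})/\sqrt m$ with probability at most $e^{-t}$. Take $t=(1+\theta)u'+C_0^2\rho/\theta^4$. In the real experiment, the same event then has probability at most $e^{-u'}$.

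*Combining the components.* The three failure probabilities sum to $3e^{-u'}\le e^{-u}$. Outside the failure events, and using $\rho\ge1$, the total error is at most
$$\Big(\frac{(1+\theta)^2}{\sqrt{1-2\theta}}+C_0\sqrt\theta\Big)\sqrt{\frac{2u}n}+C(\theta)\sqrt{\frac\rho n},$$
where $C(\theta)$ depends only on $\theta$. Choose $\theta$ so that the first coefficient is at most $1+\varepsilon$. No step of the construction depends on $u$. $\square$
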